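# On the exact adaptive minimax risk for a multidimensional regression function under α-mixing dependence: Beyond the white noise approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function $f$ on $[0,1]^d$ is to be recovered from $n$ observations of an exponentially α-mixing process $(Y,X)$, where $Y=f(X)+\xi$ and the noise has a finite variance. Chesneau (2013) showed that wavelet thresholding reaches the usual rate over Besov balls up to a logarithmic factor. For a noise with finite Fisher information and summable score covariances, we determine the minimax risk up to a factor $1+o(1)$. No condition beyond mixing is placed on the joint law of the design points. The limit is in general not a white noise model. It is a Gaussian model governed by an operator which combines the score of the noise process with the transition operators of the design. One estimator attains this risk without knowing the Besov ball, the law of the noise or the dependence of the design.

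**Keywords:** nonparametric regression; α-mixing dependence; sharp adaptation; Fisher information; wavelet methods

**Classification:** 62G08, 62G20, 62C20

## 1. Introduction

Let $(X_t)_{t\in\mathbb Z}$ and $(\xi_t)_{t\in\mathbb Z}$ be independent strictly stationary processes, with $X_0$ uniform on $[0,1]^d$ and $\mathbf E\xi_0=0$. We observe $(Y_1,X_1),\dots,(Y_n,X_n)$, where
$$Y_t=f(X_t)+\xi_t. \tag{1.1}$$
An estimator is judged by its Mean Integrated Squared Error $\mathbf R(\hat f,f)=\mathbf E\|\hat f-f\|_2^2$. Our setting has three features:

- **(i)** both the design and the noise are dependent, in the α-mixing sense;
- **(ii)** the noise may be unbounded, and its law is unknown;
- **(iii)** the law of $(X_0,X_h)$ is unknown and may be singular, as when the design repeats its values or follows a deterministic map for a random time.

We begin with the earlier work. In this setting, Chesneau [7, Theorem 4.2] obtained the bound $C((\ln n)^2/n)^{2s/(2s+d)}$ over Besov balls of smoothness $s$. For sub-Gaussian noise and bounded joint design densities, [7, Theorem 4.1] replaces $(\ln n)^2$ by $\ln n$. The optimal lower bound is left there as an open question. Rates without logarithms are known under β-mixing [2], and random designs are known to neutralize much of the effect of correlated errors [12], [13], [23]. Recent papers treat pointwise adaptation [3], penalized least squares with dependent Gaussian errors [5], and median-of-means methods [15].

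Exact constants go back to Pinsker [18]. For Besov balls in white noise they are due to Donoho and Johnstone [10], and Zhang [25] attains them adaptively. Efromovich [11] identified the role of the Fisher information for independent observations. For correlated errors, prewhitening reduces the pointwise variance of kernel estimators [22]. The integral equations of Linton and Mammen [14] are the closest precursor of the operator used below. We know of no published exact minimax result under (i)–(iii).

The purpose of this paper is to give one. Let $S_t$ be the score of the noise process for a shift of $\xi_t$, and let $P_hu(x)=\mathbf E(u(X_h)\mid X_0=x)$. We prove that the minimax risk in (1.1) is asymptotically equal to that of a Gaussian model with noise covariance $(n\mathcal I)^{-1}$, where
$$\mathcal I=\sum_{h\in\mathbb Z}\mathbf E(S_0S_h)\,P_h ,$$
and we attain it adaptively. For an independent design, $\mathcal I$ is a multiple of the identity up to a term of rank one. Under (iii) it can couple distant locations and different resolution levels. The problem then no longer splits into one problem per wavelet coefficient, and both bounds have to be proved in growing dimension. We use a stability theorem for Gaussian estimation, a high-dimensional Wasserstein central limit theorem under α-mixing, and an entropy inequality for small dependent shifts.

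Section 2 lists the assumptions and Section 3 fixes the wavelet notation. The estimators and the results are in Section 4, and the proofs are in Section 5.

## 2. Assumptions

**Moment assumption. A1.** $\mathbf E\xi_0^2<\infty$.

**α-mixing assumption.** For $m\ge1$, let $\alpha_m$ be the supremum of $|\mathbf P(A\cap B)-\mathbf P(A)\mathbf P(B)|$ over $A\in\sigma(X_t,\xi_t:t\le0)$ and $B\in\sigma(X_t,\xi_t:t\ge m)$. These are also the coefficients of $(Y_t,X_t)$. Put $\alpha_0=1$.

**A2.** $\alpha_m\le\gamma e^{-\beta m}$ for some $\gamma,\beta>0$.

**Boundedness assumption. A3.** $\|f\|_\infty\le K$ for some $K>0$.

A1–A3 are exactly the hypotheses of [7, Theorem 4.2]. The exact constant involves one more.

**Information assumption. A4.** There is a square integrable $S_0$, measurable with respect to $(\xi_t)_{t\in\mathbb Z}$, such that
$$\mathbf E\,\partial_0F(\xi)=\mathbf E(F(\xi)S_0) \tag{2.1}$$
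for every bounded $C^1$ function $F$ of finitely many coordinates with bounded gradient. Moreover, if $S_t$ denotes the shift of $S_0$ by $t$ and $c_h=\mathbf E(S_0S_h)$, then $\sum_h|c_h|<\infty$.

Each $P_h$ is a contraction of $\mathbb L_2([0,1]^d)$, and $P_h^*=P_{-h}$. So the *information operator* $\mathcal I=\sum_hc_hP_h$ is bounded and self-adjoint. Lemma 5.1 shows that, for some $\kappa\geq 1$,
$$\kappa^{-1}\mathrm{Id}\le\mathcal I\le\kappa\,\mathrm{Id}. \tag{2.2}$$

**Remark 2.1.** Let $\xi_t=\sum_{i=1}^ka_i\xi_{t-i}+\upsilon_t$ be a causal autoregression whose i.i.d. innovations have a density $g$ with finite Fisher information $I_\upsilon$. Integration by parts gives A4 with
$$S_0=-(g'/g)(\upsilon_0)+\sum_{i=1}^ka_i(g'/g)(\upsilon_i).$$
For $k=1$ we get $c_0=(1+a_1^2)I_\upsilon$, $c_{\pm1}=-a_1I_\upsilon$, and $c_h=0$ otherwise. A4 also holds for a Gaussian noise with summable covariances and positive spectral density. The $c_h$ are then the entries of the inverse covariance matrix.

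## 3. Preliminaries on wavelets

### 3.1 Wavelet basis on $[0,1]^d$

We use the orthonormal tensor-product Daubechies basis of [7], with boundary correction [8]. The wavelets of level $j\ge\tau$ are written $\psi_\lambda$, $\lambda\in\Lambda_j$, with $|\Lambda_j|=(2^d-1)2^{jd}$. The scaling functions of level $\tau$ are indexed by $\Lambda_{\tau-1}$.

At level $j$ we have $|\psi_\lambda|\le C2^{jd/2}$, and the supports have volume at most $C2^{-jd}$ and bounded overlap. Constants lie in the span of the scaling functions, so $\int\psi_\lambda=0$ for $j\ge\tau$. Put $f_\lambda=\langle f,\psi_\lambda\rangle$.

### 3.2 Besov balls

The ball $B^s_{p,r}(M)$ is defined by
$$\|(f_\lambda)_{\Lambda_{\tau-1}}\|_{\ell_p}+\Big\|\Big(2^{j(s+d/2-d/p)}\|(f_\lambda)_{\Lambda_j}\|_{\ell_p}\Big)_{j\ge\tau}\Big\|_{\ell_r}\le M .$$
We work in the range of [7], where $N$ is the order of the basis:
$$M>0,\quad 1\le r\le\infty,\quad \{2\le p\le\infty,\ 0<s<N\}\ \text{ or }\ \{1\le p<2,\ d/p<s<N\}. \tag{3.1}$$
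Let $\mathcal F$ be the set of functions in $B^s_{p,r}(M)$ which satisfy A3.

## 4. Wavelet estimators and results

### 4.1 Introduction

Our benchmark is the Gaussian model
$$y_\lambda=f_\lambda+n^{-1/2}g_\lambda,\qquad \mathbf Eg_\lambda=0,\quad \mathbf E(g_\lambda g_{\lambda'})=\langle\mathcal I^{-1}\psi_\lambda,\psi_{\lambda'}\rangle. \tag{4.1}$$
Let $\mathcal R_n(\mathcal I)$ be its minimax risk over $B^s_{p,r}(M)$. By (2.2) it lies between two white noise risks, so $\mathcal R_n(\mathcal I)\asymp n^{-2s/(2s+d)}$; see [9], [10].

Write $[y]_a=\max(-a,\min(y,a))$, $\operatorname{soft}(y,a)=y-[y]_a$ and $n_0=\lfloor n/\ln n\rfloor$. *Rounding* a function or a matrix means moving each of its wavelet coefficients or entries to the nearest point of $n^{-2}\mathbb Z\cap[-n^2,n^2]$.

### 4.2 Wavelet estimator I and result

The first estimator serves as a starting point. Its thresholds grow with the level, an idea taken from [9]. It depends on two integers $j_*$ and $k\ge2$. Set
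$$H=2^{j_*d},\qquad \varepsilon=\sqrt{H/n},\qquad T_1=\{1,\dots,\lfloor n/k\rfloor\},$$
and let $j_1$ be the largest integer with $2^{j_1d}\le n\varepsilon/(\ln n)^6$. Define
$$\bar f_\lambda=\frac1{|T_1|}\sum_{t\in T_1}[Y_t]_{\varepsilon^{-1/2}}\psi_\lambda(X_t),\qquad \hat\mu=\frac1{|T_1|}\sum_{t\in T_1}[Y_t]_{\sqrt n},$$
$$\tilde g=\sum_{j\le j_*}\sum_{\lambda\in\Lambda_j}\bar f_\lambda\psi_\lambda+\sum_{j_*<j\le j_1}\sum_{\lambda\in\Lambda_j}\operatorname{soft}\Big(\bar f_\lambda,\frac{2^{(j-j_*)/k}}{\sqrt n}\Big)\psi_\lambda .$$
Let $\tilde f$ be the rounding of $\tilde g-\int\tilde g+\hat\mu$.

For $L\ge1$, let $W$ be the span of the wavelets with $|j-j_*|\le L$, and let $\Pi$ be the orthogonal projection onto $W$. We identify $W$ with $\mathbb R^D$ and write $\boldsymbol\psi(x)\in\mathbb R^D$ for the vector of these wavelets.

**Proposition 4.1.** *Assume A1–A3 and (3.1). Let $H\asymp n^{d/(2s+d)}$, let $k$ be fixed and large enough, and put $e=f-\tilde f$. Then $\sup_{\mathcal F}\mathbf E\|e\|_2^2=O(\varepsilon^2)$, and*
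$$\lim_{A\to\infty}\limsup_n\sup_{\mathcal F}\varepsilon^{-2}\mathbf E\|(|e|-A\varepsilon)_+\|_2^2=0, \tag{4.2}$$
$$\lim_{L\to\infty}\limsup_n\sup_{\mathcal F}\varepsilon^{-2}\mathbf E\|e-\Pi e\|_2^2=0. \tag{4.3}$$

### 4.3 Wavelet estimator II and results

We now re-estimate $\Pi f$. The further parameters are:

- positive integers $A,L,m$, a rational $\delta>0$, and rationals $(b_i)_{|i|\le m}$;
- a real trigonometric polynomial $\varphi$ on $\mathbb R^{2m+1}$ with rational frequencies and coefficients;
- a trial Besov ball $B'$.

Put $\eta=1/k$.

*Step 1: a one-step correction,* in the manner of [4]. Let $n_1=\lfloor n/(\ln n)^3\rfloor$, and let $\hat{\mathcal I}$ be the rounded symmetric part of
$$\frac1{n_1}\sum_{t=m+1}^{m+n_1}\sum_{|i|\le m}b_i\,\boldsymbol\psi(X_t)\boldsymbol\psi(X_{t+i})^\top .$$
If $\hat{\mathcal I}$ is not positive definite, the candidate is $\tilde f$. Otherwise, with $T_2=\{\lfloor n/k\rfloor+2n_0,\dots,n-3n_0\}$, put
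$$U=\frac{\sqrt n}{|T_2|}\sum_{t\in T_2}\boldsymbol\psi(X_t)\,\varphi\big((Y_{t+i}-\tilde f(X_{t+i}))_{|i|\le m}\big),$$
$$y=\sqrt n\,\Pi\tilde f+\hat{\mathcal I}^{-1}U,\qquad \Gamma=\frac n{|T_2|}\hat{\mathcal I}^{-1}.$$

*Step 2: a stable Gaussian rule.* Take an estimator $\tilde\theta$ for the model $\mathcal N(\theta,(1+2\eta)\Gamma)$, $\theta\in\sqrt n\,\Pi B'$, whose maximal quadratic risk is within $1$ of the minimax risk. Draw independent $G',G^{(1)},G^{(2)},\dots$ with law $\mathcal N(0,\Gamma)$, and define
$$\theta_i=\tilde\theta\big(y+\sqrt\eta\,G'+\sqrt\eta\,G^{(i)}\big),\quad i\le\lceil e^{\sqrt\delta H}\rceil,\qquad \hat\theta(y)=\text{the }\theta_i\text{ nearest to }y-G'/\sqrt\eta. \tag{4.4}$$
Project $\hat\theta(y)$ onto the ball of radius $A\sqrt H$ about $\sqrt n\,\Pi\tilde f$, and call the result $\check\theta$. The candidate is the rounding of $\tilde f-\Pi\tilde f+\check\theta/\sqrt n$.

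*Step 3: hold-out selection.* Enumerate the tuples $(k,A,L,m,\delta,b,\varphi)$ once and for all, and keep the first $\lceil\ln n\rceil$. Let the parameters $(s,1/p,1/r,M)$ of $B'$ run over a grid of mesh $(\ln n)^{-2}$ in $[0,N]\times[0,1]^2\times[0,\ln n]$. Use all the choices of these and of $j_*$ with $k\le n$, $m\le n_0$ and $\tau+L\le j_*\le j_1-L$.

The resulting candidates, the estimators $\tilde f$ and the zero function form a list of size $O((\ln n)^{11})$. Let $\hat f$ minimize over this list
$$\|g\|_2^2-\frac2{n_0}\sum_{t>n-n_0}[Y_t]_{\sqrt n}\,g(X_t). \tag{4.5}$$

**Remark 4.1.** The construction uses only the data and the basis. Averaging $\hat f$ over the auxiliary Gaussian variables removes the randomization without increasing the risk.

**Theorem 4.1.** *Consider (1.1) under A1–A4. For all parameters satisfying (3.1),*
$$\sup_{f\in\mathcal F}\mathbf R(\hat f,f)\le(1+o(1))\,\mathcal R_n(\mathcal I).$$
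*Under A1–A3 alone, the same estimator satisfies $\sup_{f\in\mathcal F}\mathbf R(\hat f,f)=O(n^{-2s/(2s+d)})$.*

The next result shows that the constant cannot be improved.

**Theorem 4.2.** *Consider (1.1) under A1–A4 and (3.1). Then*
$$\inf_{f^*}\sup_{f\in\mathcal F}\mathbf R(f^*,f)\ge(1-o(1))\,\mathcal R_n(\mathcal I),$$
*where $f^*$ ranges over all estimators, including those which use $\mathcal F$ and the laws of the processes $(X_t)$ and $(\xi_t)$.*

**Corollary 4.1.** *If in addition $\mathcal I-\iota\,\mathrm{Id}$ is compact for some $\iota>0$, the minimax risk is asymptotically that of the white noise model with variance $1/(n\iota)$.*

**Remark 4.2.** If the pairs $(X_0,X_h)$, $h\ne0$, have bounded densities, as in [7, Theorem 4.1], the corresponding $P_h$ are Hilbert–Schmidt. Corollary 4.1 then applies with $\iota=c_0$, and the dependence of the design has no effect on the constant.

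**Remark 4.3.** This is false for general mixing designs. Let $\mathsf T$ be a map of $[0,1]^d$ preserving Lebesgue measure. Let $X_{t+1}=\mathsf T(X_t)$ with probability $\varrho<1$, and let $X_{t+1}$ be a fresh uniform point otherwise. Take the AR(1) noise of Remark 2.1 with coefficient $a$. With $Vu=u\circ\mathsf T$, and up to a term of rank one,
$$\mathcal I=I_\upsilon\big((1+a^2)\mathrm{Id}-a\varrho(V+V^*)\big).$$
If $\mathsf T$ is the identity, then $\iota=I_\upsilon(1+a^2-2a\varrho)$. The white noise formula based on $c_0$ then understates the risk by a factor which is unbounded as $a,\varrho\to1$. If $\mathsf Tx=2x\bmod1$ and $a\varrho\neq0$, the operator links every frequency to its double, and it is not a compact perturbation of any multiple of the identity.

**Conclusion and discussion.** Over the range (3.1), the results compare as follows.

| Result | Assumptions | Risk |
|---|---|---|
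| [7, Theorem 4.1] | A2, A3, sub-Gaussian noise, bounded joint densities | $O((\ln n/n)^{2s/(2s+d)})$ |
| [7, Theorem 4.2] | A1–A3 | $O(((\ln n)^2/n)^{2s/(2s+d)})$ |
| Theorem 4.1 | A1–A3 | $O(n^{-2s/(2s+d)})$ |
| Theorems 4.1 and 4.2 | A1–A4 | $(1+o(1))\mathcal R_n(\mathcal I)$, optimal |

The estimator is of theoretical interest, since the list in (4.4) is exponentially long. The limits are taken for fixed laws of the design and of the noise. We do not treat exact constants without A4 or under slower mixing.

## 5. Proofs

From now on $j_*$ is chosen so that $H\asymp n^{d/(2s+d)}$. Thus $\varepsilon^2\asymp n^{-2s/(2s+d)}$, and $D\asymp H$ for fixed $L$. Constants and $o(\cdot)$ terms are uniform in $f\in\mathcal F$. We write $|\cdot|$ for the Euclidean norm, $\mathcal I_W=\Pi\mathcal I\Pi$ on $W$, and $\ell=\lceil(\ln n)^2\rceil$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. Rounding adds $O(1/n)$ to the errors below, and we omit these terms.

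We use three consequences of the covariance inequality (A.1).

**(F1)** Suppose that groups of variables, bounded by a power of $n$, depend on time intervals at least $\ell/2$ apart. The expectation of a monomial of fixed degree changes negligibly when the groups are replaced by independent copies.

**(F2)** Suppose that $V$ depends on times up to $t$ and takes at most $\exp(Cn/(\ln n)^2)$ values, that $V'$ depends on times from $t+n_0$ on, and that $|F|\le n^C$. Then $\mathbf EF(V,V')$ changes negligibly when $V$ is replaced by an independent copy. To see this, sum (A.1) over the values of $V$.

**(F3)** If $\sum_\lambda|g_\lambda|\le B$ pointwise, then $|\sum_\lambda\operatorname{Cov}(g_\lambda(X_0),g_\lambda(X_h))|\le4B^2\alpha_{|h|}$. To see this, apply (A.1) to $\sum_\lambda\pm g_\lambda$ and average over the signs, as in [19].

Let $R(\Theta,\Gamma)$ be the minimax quadratic risk in the model $\mathcal N(\theta,\Gamma)$, $\theta\in\Theta$. It increases with $\Theta$ and with $\Gamma$. By scaling, for convex $\Theta\ni0$ and $c\ge1$,
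$$R(\Theta,c\Gamma)\le cR(\Theta,\Gamma),\qquad R(c\Theta,\Gamma)\le c^2R(\Theta,\Gamma). \tag{5.1}$$

### 5.1 A general result

The rule (4.4) turns a very small probability of success into a large one, and it tolerates arbitrary small perturbations of the data. The first property is in the spirit of the blowing-up method [1].

**Theorem 5.1.** *Let $\kappa'\ge1$ and $\eta\in(0,1)$, and let $\delta>0$ be small enough in terms of $\kappa',\eta$. Let $G\sim\mathcal N(0,\Gamma)$ in any dimension, with $\kappa'^{-1}\mathrm{Id}\le\Gamma\le\kappa'\mathrm{Id}$. Suppose that a possibly randomized estimator $\tilde\theta$ satisfies, at a point $\theta$,*
$$\mathbf P\big(|\tilde\theta(\theta+\sqrt{1+2\eta}\,G)-\theta|\le\rho\big)\ge e^{-\delta H}.$$
*Then, for every random vector $v$ defined jointly with $G$, the rule (4.4), run with independent randomization, satisfies*
$$\mathbf P\big(|\hat\theta(\theta+G+v)-\theta|>\rho+\eta\sqrt H\big)\le\mathbf P(|v|^2>\delta H)+o(1)$$
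*as $H\to\infty$. The $o(1)$ depends only on $\kappa',\eta,\delta,H$.*

*Proof.* For $Z\sim\mathcal N(0,\Sigma)$ and $0\le g\le1$, the Cauchy–Schwarz inequality gives
$$(\mathbf Eg(Z+w))^2\le e^{w^\top\Sigma^{-1}w}\,\mathbf Eg(Z). \tag{5.2}$$
The vectors $G_1=G+\sqrt\eta G'$ and $G_2=G-G'/\sqrt\eta$ are independent, with covariances $(1+\eta)\Gamma$ and $(1+1/\eta)\Gamma$. Below, $c$ and $C$ depend only on $\kappa',\eta$.

*The list contains a good point.* Let $p(x)=\mathbf P(|\tilde\theta(\theta+x+\sqrt\eta G^{(1)})-\theta|\le\rho)$. Since $\mathbf Ep(G_1)\ge e^{-\delta H}$, the set $\{p\ge e^{-\delta H}/2\}$ contains $G_1$ with probability at least $e^{-\delta H}/2$. By (A.2), $G_1$ is within $C\sqrt{\delta H}$ of this set with probability $1-o(1)$. If also $|v|^2\le\delta H$, then (5.2) gives $p(G_1+v)\ge e^{-C\delta H}/4$. When $\sqrt\delta>C\delta$, some $\theta_i$ is then within $\rho$ of $\theta$ with conditional probability $1-o(1)$.

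*The selection is accurate.* Let
$$E_i=\{|\langle\theta_i-\theta,G_2\rangle|>\tfrac14\eta\sqrt H\,|\theta_i-\theta|\}.$$
If $v$ is replaced by $0$, then $\theta_i$ is independent of $G_2$, and $E_i$ has probability at most $2e^{-cH}$. Apply (5.2) to $\sqrt\eta G^{(i)}$ given $(G,G',v)$, and then Jensen's inequality. This yields
$$\mathbf P(E_i,\ |v|^2\le\delta H)\le(2e^{-cH+C\delta H})^{1/2}.$$
For small $\delta$, the sum over $i$ is $o(1)$.

Suppose that $|v|^2\le\delta H$ and that no $E_i$ occurs. Put $x=\eta\sqrt H/2$. For small $\delta$ we have $|\langle\theta_i-\theta,G_2+v\rangle|\le x|\theta_i-\theta|$ for all $i$. As $\hat\theta$ is the point of the list nearest to $\theta+G_2+v$, we get $(|\hat\theta-\theta|-x)^2\le(|\theta_i-\theta|+x)^2$ for all $i$. Hence $|\hat\theta-\theta|\le\min_i|\theta_i-\theta|+2x$. □

### 5.2 Proof of Theorem 4.1

The next two results are proved in Section 5.4.

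**Lemma 5.1.** *Under A2 and A4, (2.2) holds. For every $\zeta\in(0,1)$ there are $m$ and a rational trigonometric polynomial $\varphi$ of $(\xi_i)_{|i|\le m}$ such that*
$$\mathbf E(\varphi-S_0)^2<\zeta^2,\qquad\sum_{i\in\mathbb Z}|\mathbf E\partial_i\varphi-c_i|<\zeta. \tag{5.3}$$

**Proposition 5.1.** *Assume A2 and A4. Fix $L$, and fix $\varphi$ satisfying (5.3).*

**(i)** *For an interval $T$ with $n/3\le|T|\le n$ and a nonrandom $e\in\mathbb L_2$, put*
$$U(e)=\frac{\sqrt n}{|T|}\sum_{t\in T}\boldsymbol\psi(X_t)\varphi\big((\xi_{t+i}+e(X_{t+i}))_{|i|\le m}\big).$$
*On an extension of the probability space there is a standard Gaussian vector $z$ such that*
$$\Big(\mathbf E\big|U(e)-\sqrt n\,\Pi\mathcal Ie-\sqrt{n/|T|}\,\mathcal I_W^{1/2}z\big|^2\Big)^{1/2}\le(C_L\zeta+o(1))\big(\sqrt H+\sqrt n\|e\|_2\big)+C_\varphi\sqrt n\,\big\|e^2\wedge|e|\big\|_2,$$
*uniformly in $e$. The constant $C_L$ does not depend on $\varphi$.*

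**(ii)** *If $\sum_{i\in\mathbb Z}|b_i-c_i|<\zeta$, with $b_i=0$ for $|i|>m$, then $\mathbf P(\|\hat{\mathcal I}-\mathcal I_W\|>2\zeta)\to0$, in operator norm.*

*The cost of the selection.* Let
$$\nu(u)=n_0^{-1}\sum_{t>n-n_0}[Y_t]_{\sqrt n}u(X_t)-\langle f,u\rangle,$$
where $u$ is nonrandom and bounded by a power of $n$. By A1, $|\mathbf E\nu(u)|\le C\|u\|_2/\sqrt n$. The covariances of the summands are at most $C\|u\|_2^2$, and they are negligible at lags above $\ell$. So
$$\mathbf E\nu(u)^2\le C(\ln n)^3n^{-1}(\|u\|_2^2+1/n).$$
Each member $g$ of the list depends on times up to $n-2n_0$ and takes at most $\exp(Cn/(\ln n)^5)$ values. By (F2), the maximum $Q$ over the list of $\nu(g-f)^2/(\|g-f\|_2^2+1/n)$ has expectation $O((\ln n)^{14}/n)$.

Up to a term independent of $g$, (4.5) equals $\|g-f\|_2^2-2\nu(g-f)$. Completing the square gives
$$\|\hat f-f\|_2\le\min_g\|g-f\|_2+n^{-1/2}+2\sqrt Q .$$
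It therefore suffices to exhibit one good member of the list. In particular, Proposition 4.1 proves the second assertion of the theorem.

*Choice of the parameters.* Put $\Theta=\sqrt n\,\Pi B^s_{p,r}(M)$ and $R_L=R(\Theta,\mathcal I_W^{-1})$. If $f\in W$ in (4.1), the statistic $\sqrt n\,\mathcal I_W^{-1}\Pi\mathcal Iy$ is sufficient and has law $\mathcal N(\sqrt nf,\mathcal I_W^{-1})$. Hence
$$R_L\le n\mathcal R_n(\mathcal I)\le CH, \tag{5.4}$$
with $C$ independent of $L$.

Fix a large $k$ and let $\eta=1/k$. By (4.2), choose $A$ such that $\mathbf E(\|e\|_2^2\mathbf 1_{\{\|e\|_2>A\varepsilon\}})\le\eta\varepsilon^2$ for large $n$. Take $\delta$ from Theorem 5.1 with $\kappa'=6\kappa$. The numbers $L$ and $\zeta\le\eta/(4\kappa)$ are chosen below, and then $\varphi$ and $b$ are taken as in Proposition 5.1. This fixed tuple is in the list for large $n$.

Changing $(s,1/p,1/r)$ by $(\ln n)^{-2}$ changes the Besov norm on $W$ by a factor $1+O(1/\ln n)$. So some ball of the grid satisfies $\Theta\subset\sqrt n\,\Pi B'\subset(1+o(1))\Theta$.

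*The risk of this candidate.* By (F2), we may treat $(\tilde f,\hat{\mathcal I})$ as independent of the observations entering $U$, and condition on it. On the event $\Omega_n=\{\|\hat{\mathcal I}-\mathcal I_W\|\le2\zeta\}$, put $\theta=\sqrt n\,\Pi f$ and $\varkappa=\sqrt{n/|T_2|}$. Then $y=\theta+G+v$, where $G=\varkappa\hat{\mathcal I}^{-1/2}z\sim\mathcal N(0,\Gamma)$ and
$$\begin{aligned}\hat{\mathcal I}v={}&\big(U(e)-\sqrt n\,\Pi\mathcal Ie-\varkappa\mathcal I_W^{1/2}z\big)+\sqrt n\,\Pi\mathcal I(e-\Pi e)\\&+\sqrt n(\mathcal I_W-\hat{\mathcal I})\Pi e+\varkappa(\mathcal I_W^{1/2}-\hat{\mathcal I}^{1/2})z .\end{aligned}$$
For every $A'>0$ we have $e^2\wedge|e|\le4A'^2\varepsilon^2+2(|e|-A'\varepsilon)_+$. So (4.2) gives $\mathbf E\|e^2\wedge|e|\|_2^2=o(\varepsilon^2)$, and Proposition 5.1 yields
$$H^{-1}\mathbf E(|v|^2\mathbf 1_{\Omega_n})\le C\varepsilon^{-2}\mathbf E\|e-\Pi e\|_2^2+C_{k,L}\zeta+o(1).$$
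Using (4.3), choose $L$ and then $\zeta$ so that, for large $n$, this is at most $\delta\eta/A^2$ and $\mathbf E\|e-\Pi e\|_2^2\le\eta\varepsilon^2$.

By (5.1) and (5.4), on $\Omega_n$ the maximal risk of $\tilde\theta$ is at most $R_L+C\eta H$. By Markov's inequality, the hypothesis of Theorem 5.1 holds with $\rho^2=R_L+(C+1)\eta H$. Therefore $|\hat\theta-\theta|^2\le R_L+C'\eta H$ outside an event of probability at most $\eta/A^2+o(1)$.

If $\|e\|_2\le A\varepsilon$, the final projection does not increase the error, and in any case $|\check\theta-\theta|^2\le4A^2H$. If $\|e\|_2>A\varepsilon$, then $|\check\theta-\theta|^2\le4n\|e\|_2^2$. These last two bounds also hold when the candidate is $\tilde f$. So the risk of the candidate is at most
$$R_L/n+C\eta\varepsilon^2 \tag{5.5}$$
for large $n$, with $C$ independent of $\eta$. As $k$ is arbitrary, (5.4) completes the proof. □

The same argument applies in the model (4.1). Split the observation into two independent ones, with covariances multiplied by $k$ and $1/(1-\eta)$. Threshold the first as in the definition of $\tilde g$, obtaining $\tilde f$. The proof of Proposition 4.1 applies, since the errors are Gaussian with variances $O(1/n)$. From the second observation $y'$, form $\sqrt n(\Pi\tilde f+\mathcal I_W^{-1}\Pi\mathcal I(y'-\tilde f))$. This equals $\theta+G+v$, with $G\sim\mathcal N(0,\mathcal I_W^{-1}/(1-\eta))$ and $v=\sqrt n\,\mathcal I_W^{-1}\Pi\mathcal I(e-\Pi e)$. We obtain (5.5) for all large $L$. Thus, for every operator satisfying (2.2),
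$$\lim_{L\to\infty}\limsup_n H^{-1}|n\mathcal R_n(\mathcal I)-R_L|=0. \tag{5.6}$$

*Proof of Corollary 4.1.* For fixed $L$, $\Pi$ tends strongly to $0$. By compactness, $\|\mathcal I_W-\iota\,\mathrm{Id}\|\to0$. Now (5.1) and (5.6) give $\mathcal R_n(\mathcal I)\sim\mathcal R_n(\iota\,\mathrm{Id})$, and Theorems 4.1 and 4.2 conclude. □

### 5.3 Proof of Theorem 4.2

We show that the posterior distribution is within $o(H)$, in Kullback–Leibler divergence, of a posterior of the Gaussian model. Theorem 5.1 then shows that such a difference cannot affect the risk.

Fix $L$ and $A$, and let $\Theta_A=\Theta\cap[-2A,2A]^D$. For $\theta\in\Theta_A$, the function $u_\theta=n^{-1/2}\theta\cdot\boldsymbol\psi$ is centered and satisfies $\|u_\theta\|_\infty\le C_{A,L}\varepsilon$. So $u_\theta\in\mathcal F$ for large $n$. Let $\pi$ be a finitely supported prior on $\Theta_A$. Draw $\theta\sim\pi$ independently of $(X,\xi)$, and put $a=(u_\theta(X_t))_{1\le t\le n}$. All estimates below are uniform in $\pi$.

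The following two lemmas are proved in Section 5.4.

**Lemma 5.2.** *The mutual information between $a$ and $Y=(\xi_t+a_t)_{1\le t\le n}$ is at most $\frac12\mathbf E(\theta^\top\mathcal I_W\theta)+o(H)$.*

**Lemma 5.3.** *If $Z_t$ is a centered function of $X_t$ with $|Z_t|\le C\varepsilon$, $1\le t\le n$, then, uniformly,*
$$\ln\mathbf E\exp\Big(\sum_tZ_t\Big)\le\tfrac12\operatorname{Var}\Big(\sum_tZ_t\Big)+o(H).$$

*Step 1: approximation of the posterior.* For $x\in\mathbb R^D$, let
$$\pi_x(d\theta)\propto e^{\theta\cdot x-\theta^\top\mathcal I_W\theta/2}\,\pi(d\theta).$$
This is the posterior given $U^G=x$, where $U^G=\mathcal I_W\theta+\mathcal I_W^{1/2}z$. Observing $U^G$ is equivalent to observing $\mathcal N(\theta,\mathcal I_W^{-1})$.

Take $\varphi$ as in (5.3), and let $U=U(u_\theta)$ with $T=\{m+1,\dots,n-m\}$. This is a function of $(X,Y)$. Proposition 5.1(i), applied given $\theta$, provides a coupling with
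$$\mathbf E|U-U^G|^2\le(C\zeta+o(1))^2H. \tag{5.7}$$
Here and in the rest of this step, $C$ may depend on $A,L$ but not on $\varphi$.

Given $Y$, tilt the prior law of $(\theta,X)$ by $\exp(\theta\cdot U(X,Y)-\theta^\top\mathcal I_W\theta/2)$, and let $\mathcal Z(Y)$ be the normalizing constant. Under the tilted law, $\theta$ given $X$ has law $\pi_U$. By the chain rule for the divergence,
$$\mathbf E\,\mathrm{KL}\big(\mathcal L(\theta\mid X,Y)\,\|\,\pi_U\big)\le I(a;Y)-\mathbf E\big(\theta\cdot U-\tfrac12\theta^\top\mathcal I_W\theta\big)+\mathbf E\ln\mathcal Z(Y).$$
By Lemma 5.2 and (5.7), the first two terms add up to at most $(C\zeta+o(1))H$.

For the third, write $\theta\cdot U=\sum_tw_tu_\theta(X_t)$, where $w_t=(n/|T|)\varphi((Y_{t+i})_{|i|\le m})\mathbf 1_{\{t\in T\}}$. Apply Lemma 5.3 with $Y$ and $\theta$ held fixed. Since $|\mathbf Eu_\theta(X_0)u_\theta(X_h)|\le C\varepsilon^2\alpha_{|h|}$, we obtain
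$$\ln\mathcal Z(Y)\le o(H)+CH\sum_h\alpha_{|h|}\Big|\frac1n\sum_tw_tw_{t+h}-c_h\Big| .$$
We have $|Y_t-\xi_t|\le C\varepsilon$. By the ergodic theorem, (5.3) and dominated convergence, the expectation of the last sum is at most $C\zeta+o(1)$. Therefore
$$\mathbf E\,\mathrm{KL}\big(\mathcal L(\theta\mid X,Y)\,\|\,\pi_U\big)\le(C\zeta+o(1))H. \tag{5.8}$$

*Step 2: transfer to the Gaussian model on $\Theta_A$.* Let $\mathcal M_n$ be the minimax risk in Theorem 4.2. By Theorem 4.1, $n\mathcal M_n\le CH$. Fix $\eta\in(0,1)$ and put $\rho^2=n\mathcal M_n+\eta H$.

By Markov's inequality, some estimator based on $(X,Y)$ is within $\rho$ of $\theta$ with probability at least $2\eta'$, where $\eta'>0$ does not depend on $n$ or $\pi$. Hence, with probability at least $\eta'$, the posterior gives mass at least $\eta'$ to some ball of radius $\rho$.

Let $\Psi(x)$ be the largest $\pi_x$-mass of a ball of radius $\rho$. We use two facts:

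- if $P(E)\ge\eta'$, then $\ln P'(E)\ge-(\mathrm{KL}(P\|P')+1)/\eta'$, for any probability measures $P,P'$;
- $\ln\Psi$ is Lipschitz with constant $2\max_{\Theta_A}|\theta|\le C_{A,L}\sqrt H$.

With (5.7), (5.8) and Markov's inequality, they give
$$\ln\Psi(U^G)\ge-(C_{A,L,\eta}\zeta+o(1))H$$
with probability at least $\eta'/2$. As $\zeta$ is arbitrary, for every $\delta'>0$ and all large $n$ we have $\mathbf E\Psi(U^G)\ge2e^{-\delta'H}$ for every $\pi$.

The quantity $\mathbf E\Psi(U^G)$ is the Bayes probability of success in the Gaussian model. Take a finite $1$-net of $\Theta_A$. The vectors of success probabilities of randomized estimators on this net form a convex set. By separation, one estimator succeeds with probability at least $e^{-\delta'H}$ at every point of the net. By (5.2), at every $\theta\in\Theta_A$ it is within $\rho+1$ of $\theta$ with probability at least $e^{-\kappa-2\delta'H}$.

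*Step 3: from $\Theta_A$ to $\Theta$.* Take $\delta$ from Theorem 5.1 with $\kappa'=6\kappa$, and put $\delta'=\delta/4$. Let $\theta\in\Theta$. An observation with covariance $\mathcal I_W^{-1}/(1+\eta)$ splits into two independent ones, with covariances $\mathcal I_W^{-1}$ and $\mathcal I_W^{-1}/\eta$. The second, $\bar y$, satisfies $|\bar y-\theta|^2\le C_1H$ with probability at least $1/2$, where $C_1=C_1(L,\eta)$.

On this event, let $x\in\mathbb Z^D$ be nearest to $(\theta-\bar y)/(2A)$. Then $\|x\|_1\le C_1H/A^2$ and $\|\theta-\bar y-2Ax\|_\infty\le A$. The number of integer vectors obeying this $\ell_1$ bound is at most
$$e^{C_1H/A}\Big(\sum_{i\in\mathbb Z}e^{-A|i|}\Big)^D\le e^{\delta'H},$$
provided that $A$ is large enough.

Guess $x$ uniformly among these vectors, and put $w=\operatorname{soft}(\bar y+2Ax,A)$ coordinatewise. If the guess is right, then $|\theta_\lambda-w_\lambda|\le\min(|\theta_\lambda|,2A)$ for all $\lambda$, so $\theta-w\in\Theta_A$. Apply the estimator of Step 2 to the first observation minus $w$, and add $w$ back. For large $n$, the result is within $\rho+1$ of $\theta$ with probability at least $\frac12e^{-\kappa-3\delta'H}\ge e^{-\delta H}$.

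Now apply Theorem 5.1 with $v=0$ and $\Gamma=\mathcal I_W^{-1}/((1+\eta)(1+2\eta))$. We get an estimator within $\rho+1+\eta\sqrt H$ of $\theta$ with probability $1-o(1)$, uniformly on $\Theta$. Project it onto the ball of radius $2\sqrt{\kappa D}$ about the observation. This ball contains $\theta$ with probability $1-o(1)$, and the exceptional events now contribute $o(H)$ to the risk. By (5.1),
$$R_L\le n\mathcal M_n+C\eta H+o(H).$$
Let $\eta\to0$, then $L\to\infty$, and use (5.6). □

### 5.4 Proof of the auxiliary results

*Proof of Proposition 4.1.* We have
$$\mathbf E([Y_0]_{\varepsilon^{-1/2}}\mid X_0=x)=f(x)+\mathbf E[\xi_0]_{\varepsilon^{-1/2}}+b(x),$$
with $|b|\le K\mathbf P(|\xi_0|>\varepsilon^{-1/2}-K)=o(\varepsilon)$. The constant term is removed by the centering of $\tilde g$. Soft thresholding is $1$-Lipschitz, so $b$ changes the estimator by $o(\varepsilon)$ in $\mathbb L_2$. The computation made for $\nu$ in Section 5.2 gives $\mathbf E(\hat\mu-\int f)^2\le C\ell/n$.

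*Moments.* Put $z_\lambda=\sqrt n(\bar f_\lambda-\mathbf E\bar f_\lambda)$ and $w_\lambda(h)=\mathbf E|\psi_\lambda(X_0)\psi_\lambda(X_h)|\le1$. Cut $T_1$ into blocks of length $\ell$. For $j\le j_1$, the contribution of a block to $z_\lambda$ is bounded by a constant. By A1 and the independence of $X$ and $\xi$, its variance is at most $C(\ell/n)\sum_{h=0}^\ell w_\lambda(h)$. Apply (F1) and Rosenthal's inequality to the odd blocks and to the even blocks. For every integer $q\geq1$,
$$\mathbf Ez_\lambda^{2q}\le C_q\Big(\sum_{h=0}^\ell w_\lambda(h)\Big)^q .$$
By (F3), applied to the indicators of the supports, the average of $w_\lambda(h)$ over $\Lambda_j$ is at most $C(2^{-jd}+\alpha_h)$. Minkowski's inequality now gives
$$\frac1{|\Lambda_j|}\sum_{\lambda\in\Lambda_j}\mathbf Ez_\lambda^{2q}\le C_q(1+\ell2^{-jd/q})^q. \tag{5.9}$$
This is bounded for $j\ge j_*$.

*Errors by level.* Let $e_j$ be the error at level $j$ when the rule defining $\tilde g$ is applied to $f_\lambda+z_\lambda/\sqrt n$. We have $\|\sum_{\Lambda_j}x_\lambda\psi_\lambda\|_4^4\le C2^{jd}\sum x_\lambda^4$. So (5.9) gives
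$$(\mathbf E\|e_j\|_4^4)^{1/4}\le\begin{cases}C(2^{jd/2}+\ell)/\sqrt n,&j\le j_*,\\ C_L\varepsilon,&j_*<j\le j_*+L.\end{cases} \tag{5.10}$$

Put $\bar p=\min(p,2)$ and $\omega=\bar p(s+d/2)-d>0$, and suppose $k\ge2/\omega$. For $j=j_*+l$ with $l\geq1$, the Besov condition gives $\sum_{\Lambda_j}|\sqrt nf_\lambda|^{\bar p}\le CH2^{-\omega l}$. Moreover
$$|\operatorname{soft}(u+z,t)-u|\le\min(|u|,2t)+(|z|-t)_+ .$$
Using (5.9) with $q$ large, we obtain
$$\mathbf E\|e_j\|_2^2\le C\varepsilon^2\big(2^{l/k-\omega l}+2^{ld-(2q-2)l/k}\big)\le C\varepsilon^22^{-\omega l/2}. \tag{5.11}$$

The part of $f$ above $j_1$ has norm at most $C2^{-j_1s'}$, with $s'=s-d(1/p-1/2)_+$. This is $o(\varepsilon)$ because $s'(s+d)>sd$. Indeed $s'=s$ if $p\ge2$, and $s'>\max(s,d)/2$ if $p<2$. The centering affects only the scaling level, where the random error is $o(\varepsilon)$ by (5.10).

Thus $e=\sum_{j\le j_1}e_j+o(\varepsilon)$ in mean square norm. The risk bound and (4.3) follow from (5.10) and (5.11). For (4.2), use $(|x+y|-A\varepsilon)_+\le x^2/(A\varepsilon)+|y|$ with $x=\sum_{j\le j_*+L}e_j$. Let $A\to\infty$, and then $L\to\infty$. □

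*Proof of Lemma 5.1.* For small $\omega>0$, a suitable affine function $\chi$ of $\sin(\omega\,\cdot)$ satisfies $\mathbf E\chi(\xi_0)=0$ and $\mathbf E\chi'(\xi_0)=1$. By (A.1),
$$\mathbf E\Big(\sum_tx_t\chi(\xi_t)\Big)^2\le C\sum_tx_t^2. \tag{5.12}$$
By (2.1), the product of $\sum_{t=1}^nu(X_t)\chi(\xi_t)$ and $\sum_{t=1}^nu(X_t)S_t$ has expectation $n\|u\|_2^2$. The first sum has second moment at most $Cn\|u\|_2^2$, and the second has second moment $n\langle\mathcal Iu,u\rangle+o(n)$. The Cauchy–Schwarz inequality gives (2.2).

Trigonometric polynomials in finitely many coordinates are dense among square integrable functions of $\xi$. Choose one, $\varphi_0$, within $\zeta'$ of $S_0$, and choose $m$ so large that it covers these coordinates and $\sum_{|i|>m}|c_i|\le\zeta'$. Put
$$x_i=c_i-\mathbf E\partial_i\varphi_0=\mathbf E((S_0-\varphi_0)S_i).$$
The Gram matrix of $(S_i)$ has norm at most $\sum|c_h|$, so $\sum x_i^2\le C\zeta'^2$. The function $\varphi_0+\sum_{|i|\le m}x_i\chi(\xi_i)$ has mean derivatives exactly $c_i$ for $|i|\le m$. By (5.12), it is within $C\zeta'$ of $S_0$. Take $\zeta'$ small, and then move the frequencies and coefficients to nearby rationals. □

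*Proof of Proposition 5.1.* Note that $\|\boldsymbol\psi(x)\|_1\le C\sqrt D$, and that $D\le n^{1-c}$ for some $c>0$.

**(i)** *Linearization.* We have $\mathbf EU(0)=0$. Taylor's formula and Bessel's inequality give
$$\Big|\mathbf EU(e)-\sqrt n\,\Pi\sum_i(\mathbf E\partial_i\varphi)P_ie\Big|\le C_\varphi\sqrt n\,\|e^2\wedge|e|\|_2 .$$
By (5.3), $\|\sum_i(\mathbf E\partial_i\varphi)P_i-\mathcal I\|\le\zeta$. The summands of $U(e)-U(0)$ have second moment at most $C_\varphi D\|e\|_2^2$, and their covariances are negligible beyond lag $\ell$. Hence
$$\mathbf E|U(e)-\mathbf EU(e)-U(0)|^2\le C_\varphi\ell D\|e\|_2^2+o(1).$$
Since $\ell D=o(n)$, it remains to couple $U(0)$. Let $\mathcal W$ denote the quadratic Wasserstein distance.

*The covariance.* By (F3), $|\mathbf E\boldsymbol\psi(X_0)\cdot\boldsymbol\psi(X_h)|\le CD\alpha_{|h|}$. So for every set $B$ of times and every stationary sequence $(V_t)$ independent of $X$,
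$$\mathbf E\Big|\sum_{t\in B}\boldsymbol\psi(X_t)V_t\Big|^2\le CD|B|\,\mathbf EV_0^2. \tag{5.13}$$
Replacing $\varphi$ by $S_t$ therefore changes $U(0)$ by at most $C\zeta\sqrt D$ in $\mathbb L_2$. The resulting vector has covariance $(n/|T|)\mathcal I_W+o(1)$ in operator norm. A pair of centered vectors can be replaced by a Gaussian pair with the same joint covariance. So it is enough to prove
$$\mathcal W\big(U(0),\mathcal N(0,\operatorname{Cov}U(0))\big)=o(\sqrt D).$$

*Blocks.* Cut $T$ into blocks of length $\ell^2$ separated by gaps of length $\ell$. By (5.13), the gaps and the last incomplete block may be discarded. Let $V=\sum_bV_b$ be the remaining part of $U(0)$, so that $\|V_b\|_1\le C\ell^2\sqrt{D/n}$. Let $V^*$ be the sum of independent copies of the $V_b$. The covariances of $V$ and $V^*$ differ negligibly. By (A.3), $V^*$ is within $o(\sqrt D)$ of the Gaussian law with the same covariance. It remains to prove $\mathcal W(V,V^*)=o(\sqrt D)$.

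*Coupling by duality.* Let $\bar V$ be the point nearest to $V^*$ in $\mathcal X=(n^{-1}\mathbb Z\cap[-\ell^2,\ell^2])^D$. Each coordinate of $V^*$ has variance $O(\ell)$ and fourth moment $O(\ell^2)$. Hence $\mathbf E|\bar V-V^*|^2=o(D)$. By Kantorovich duality,
$$\sup_{\text{couplings}}\mathbf E\langle V,\bar V\rangle=\inf_{g:\mathcal X\to\mathbb R}\big(\mathbf Eg(\bar V)+\mathbf Eg^*(V)\big),\qquad g^*(y)=\max_{x\in\mathcal X}(\langle x,y\rangle-g(x)).$$
As in [6], replace $g^*$ by
$$F(y)=\ell^{-1}\ln\sum_{x\in\mathcal X}e^{\ell(\langle x,y\rangle-g(x))}.$$
The error is at most $\ell^{-1}\ln|\mathcal X|=o(D)$. The partial derivatives of $F$ of orders one to three are bounded by $C\ell^8$, uniformly in $g$.

Replace the $V_b$ by their copies one at a time, starting from the last, and expand $F$ to second order each time. The terms of orders one and two agree up to negligible errors, by (A.1). The remainders add up to at most $Cn\ell^8(\ell^2\sqrt{D/n})^3=o(D)$. So, uniformly in $g$,
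$$\mathbf Eg(\bar V)+\mathbf Eg^*(V)\ge\mathbf Eg(\bar V)+\mathbf Eg^*(V^*)-o(D)\ge\mathbf E\langle\bar V,V^*\rangle-o(D).$$
The quantities $\mathbf E|V|^2$, $\mathbf E|\bar V|^2$ and $\mathbf E\langle\bar V,V^*\rangle$ all equal $\mathbf E|V^*|^2+o(D)$. Hence $\mathcal W^2(V,\bar V)=o(D)$.

**(ii)** Before rounding, $\|\mathbf E\hat{\mathcal I}-\mathcal I_W\|<\zeta$. The symmetrized summand $A_t$ satisfies $\|A_t\|\le CD$ and $\mathbf EA_t^2\le CD\,\mathrm{Id}$. Use blocks of length $\ell$, and let $\Delta$ be the centered contribution of the odd, or of the even, blocks.

For independent copies of these blocks, (A.4) applies with both parameters at most $C\ell D/n_1\le n^{-c'}$, for some $c'>0$. Therefore, by (F1),
$$\mathbf E\|\Delta\|^{2q}\le\mathbf E\operatorname{tr}\Delta^{2q}\le C_qDn^{-c'q/2}+o(1).$$
This tends to $0$ for a large fixed $q$. □

*Proof of Lemma 5.2.* The lemma is a version of de Bruijn's identity [20] for dependent non-Gaussian shifts. Write $\xi$ and $S$ for the vectors of coordinates $1,\dots,n$. We first add $\sigma Z$ to the noise, with $Z$ an independent standard Gaussian vector and $0<\sigma\le\varepsilon$. Our bounds are uniform in $\sigma$, and lower semicontinuity of the mutual information allows $\sigma\to0$ at the end.

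The densities below are then Gaussian mixtures. Their logarithms have gradients of at most linear growth and Hessians of at most quadratic growth. By A1 and truncation, (2.1) applies to the functions which occur.

*Scores.* Let $w$ be independent of $(\xi,Z)$, with $\|w\|_\infty\le C\varepsilon$, and let $q$ be the density of $\xi+\sigma Z+w$. By (2.1), $-\partial_t\ln q$, evaluated at this vector, is the conditional expectation of $S_t$ given the vector. For $m<t\le n-m$, we may compare it with the predictor $\varphi((\xi+\sigma Z+w)_{t+i},|i|\le m)$, whose error is at most $\zeta+C_\varphi\varepsilon$. For the other $t$ the error is at most $\sqrt{c_0}$. Since $\zeta$ is arbitrary, there are numbers $\delta_t$, independent of $w$ and $\sigma$, such that
$$\|\partial_t\ln q(\xi+\sigma Z+w)+S_t\|_{\mathbb L_2}\le\delta_t,\qquad\sum_{t=1}^n\delta_t=o(n). \tag{5.14}$$

*A martingale.* Let $M_i=\mathbf E(a\mid\theta,X_1,\dots,X_i)\in\mathbb R^n$ and $\Delta_i=M_i-M_{i-1}$. Then $M_0=0$ and $M_n=a$. The coordinate $\Delta_{i,t}$ vanishes for $t<i$. For $t\ge i$, it is bounded by $C\varepsilon$, and $\mathbf E|\Delta_{i,t}|\le C\varepsilon\alpha_{t-i}$ by (A.1). So $\|\Delta_{i,t}\|_{\mathbb L_4}\le C\varepsilon\alpha_{t-i}^{1/4}$.

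Let $E_i$ be any random vectors with $\|E_{i,t}\|_{\mathbb L_2}\le C\delta_t$. As $S$ is independent of $\Delta_i$, the Cauchy–Schwarz inequality gives
$$\sum_i\mathbf E|(\Delta_i\cdot S)(\Delta_i\cdot E_i)|\le C\varepsilon^2\sum_i\sum_{t,t'\ge i}\alpha_{t-i}^{1/4}\alpha_{t'-i}^{1/4}\delta_{t'}=o(H). \tag{5.15}$$

*One increment.* Fix $i$. Put $\Xi=\xi+\sigma Z+M_{i-1}$ and $\Delta=\Delta_i$, and let $V$ be an independent variable with density $2(1-v)$ on $[0,1]$. Let $q$, $q_+$ and $q'$ be the densities of $\Xi$, $\Xi+\Delta$ and $\Xi+V\Delta$. Put $\bar q=(q+q')/2$, which is also of the form considered in (5.14).

Expand a smooth function $g$ about $\Xi$, with an integral remainder of order two. The linear term has mean zero by the martingale property. Integrating the remainder by parts with (2.1), we obtain
$$\int g\,(q_+-q)=\tfrac12\mathbf E\big[(\Delta\cdot S)\,\Delta\cdot\nabla g(\Xi+V\Delta)\big], \tag{5.16}$$
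$$\int g\,(q'-q)=\tfrac16\mathbf E\big[(1-V)^2(\Delta\cdot S)\,\Delta\cdot\nabla g(\Xi+V\Delta)\big]. \tag{5.17}$$
The differential entropy satisfies $\mathrm{Ent}(q_+)\le-\int q_+\ln\bar q$. Therefore
$$\mathrm{Ent}(q_+)-\mathrm{Ent}(q)\le-\int(q_+-q)\ln\bar q+\mathrm{KL}(q\|\bar q).$$
By (5.14), the $t$-th coordinate of $-\nabla\ln\bar q(\Xi+V\Delta)-S$ has $\mathbb L_2$ norm at most $\sqrt2\delta_t$. So, by (5.16), the first term equals $\frac12\mathbf E(\Delta\cdot S)^2$ plus an error of the type (5.15).

For the second term, take $g=q/\bar q-1$. Then
$$\mathrm{KL}(q\|\bar q)\le\int\frac{(q-\bar q)^2}{\bar q}=\frac12\int g\,(q-q').$$
Since $q,q'\le2\bar q$, (5.14) gives
$$\int(\partial_tg)^2q'\le4\int(\partial_t\ln q-\partial_t\ln\bar q)^2q\le C\delta_t^2 .$$
By (5.17), this term is also of the type (5.15).

*Summation.* The mutual information is the sum of the entropy increments. It is therefore at most
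$$\tfrac12\sum_i\mathbf E(\Delta_i\cdot S)^2+o(H)=\tfrac12\mathbf E(a\cdot S)^2+o(H).$$
Finally, since $\sum|c_h|<\infty$,
$$\mathbf E(a\cdot S)^2=\sum_h(n-|h|)_+c_h\,\mathbf Eu_\theta(X_0)u_\theta(X_h)=\mathbf E(\theta^\top\mathcal I_W\theta)+o(H).\qquad\square$$

*Proof of Lemma 5.3.* We use a Cantor-type construction, as in [17]. Let $1<\vartheta\le2$, and let $b\asymp\varepsilon$ bound $2|Z_t|$. Starting from $\{1,\dots,n\}$, split every interval of length $l>b^{-1/2}$ by removing a central gap of length $g=\lceil C'(bl+\ln n)\rceil$. Here $C'$ is chosen so that $4\alpha_ge^{bl}\le n^{-2}$. There are $O(\ln n)$ generations, and each removes $O(n\sqrt b\ln n)$ indices. So $o(n)$ indices are removed in all.

Let $\Sigma'$ and $\Sigma''$ be the sums of the $Z_t$ over the kept and the removed indices. Exponential moments of centered variables are at least $1$. By (A.1), each split therefore factorizes the exponential moment up to a factor $1+n^{-2}$. On a final interval $B$, the sum $\Sigma_B$ is $O(\sqrt b)$. Consequently
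$$\ln\mathbf Ee^{\vartheta\Sigma'}\le1+\big(\tfrac{\vartheta^2}2+o(1)\big)\sum_B\operatorname{Var}\Sigma_B=\tfrac{\vartheta^2}2\operatorname{Var}\Big(\sum_tZ_t\Big)+o(H).$$
The last step uses $\operatorname{Var}(\sum_{t\in J}Z_t)\le Cb^2|J|$ for every set $J$, and the fact that the covariances across the gaps add up to $O(1)$.

Let $\vartheta'$ be conjugate to $\vartheta$. Applied to the removed subsequence, (A.5) gives $\ln\mathbf Ee^{\vartheta'\Sigma''}=o(H)$. Use Hölder's inequality, and let $\vartheta\downarrow1$. □

## Appendix

The following known inequalities were used above.

**(A.1)** (See [19].) If $U$ and $V$ are bounded and measurable with respect to two σ-algebras with mixing coefficient $\alpha$, then $|\operatorname{Cov}(U,V)|\le4\alpha\|U\|_\infty\|V\|_\infty$.

**(A.2)** ([16].) If $Z\sim\mathcal N(0,\Sigma)$ and $E$ is a Borel set, then
$$\mathbf P(Z\in E)\,\mathbf P(\operatorname{dist}(Z,E)\ge t)\le e^{-t^2/(4\|\Sigma\|)}.$$

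**(A.3)** ([24, Theorem 1.1].) Let $V_1,\dots,V_k$ be i.i.d. centered vectors in $\mathbb R^D$ with $|V_i|\le b$. The quadratic Wasserstein distance from $\sum V_i$ to the centered Gaussian law with the same covariance is at most $5\sqrt D\,b(1+\ln k)$.

**(A.4)** ([21].) Let $A_i$ be independent centered symmetric $D\times D$ matrices with $\|A_i\|\le b$ and $\|\sum\mathbf EA_i^2\|\le v$. Then
$$\mathbf P\Big(\Big\|\sum A_i\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2(v+bt/3)}\Big).$$

**(A.5)** (From [17, Theorem 1].) Let $Z_1,\dots,Z_k$ be centered and bounded by $b$, not necessarily stationary, with mixing coefficients as in A2. There are $c,C>0$, depending only on $\beta,\gamma$, such that $\ln\mathbf E\exp(\sum Z_i)\le Ckb^2$ whenever $b(1+\ln k)^2\le c$.

## References

[1] Ahlswede R., Gács P., Körner J., *Bounds on conditional probabilities with applications in multi-user communication*, Z. Wahrsch. Verw. Gebiete **34** (1976), 157–177.

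[2] Baraud Y., Comte F., Viennet G., *Adaptive estimation in autoregression or β-mixing regression via model selection*, Ann. Statist. **29** (2001), 839–875.

[3] Bertin K., Fermin L., Padrino M.A., *Adaptive estimation in regression models for weakly dependent data and explanatory variables with unknown density*, arXiv:2611.37593.

[4] Bickel P.J., *On adaptive estimation*, Ann. Statist. **10** (1982), 647–671.

[5] Caron Parte E., Dedecker J., Michel B., *Choosing the penalty in nonparametric regression: short and long-range dependence*, arXiv:2609.29231.

[6] Chatterjee S., *A simple invariance theorem*, arXiv:math/0508213.

[7] Chesneau C., *On the adaptive wavelet estimation of a multidimensional regression function under α-mixing dependence: Beyond the standard assumptions on the noise*, Comment. Math. Univ. Carolin. **54** (2013), 527–556.

[8] Cohen A., Daubechies I., Vial P., *Wavelets on the interval and fast wavelet transforms*, Appl. Comput. Harmon. Anal. **1** (1993), 54–81.

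[9] Delyon B., Juditsky A., *On minimax wavelet estimators*, Appl. Comput. Harmon. Anal. **3** (1996), 215–228.

[10] Donoho D.L., Johnstone I.M., *Minimax estimation via wavelet shrinkage*, Ann. Statist. **26** (1998), 879–921.

[11] Efromovich S., *On nonparametric regression for IID observations in a general setting*, Ann. Statist. **24** (1996), 1126–1144.

[12] Efromovich S., *How to overcome the curse of long-memory errors*, IEEE Trans. Inform. Theory **45** (1999), 1735–1741.

[13] Kulik R., Raimondo M., *Wavelet regression in random design with heteroscedastic dependent errors*, Ann. Statist. **37** (2009), 3396–3430.

[14] Linton O., Mammen E., *Nonparametric transformation to white noise*, J. Econometrics **142** (2008), 241–264.

[15] Lovas A., Tukora M., *Robust nonparametric methods for α-mixing sequences via median-of-means*, arXiv:2610.15974.

[16] Maurey B., *Some deviation inequalities*, Geom. Funct. Anal. **1** (1991), 188–197.

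[17] Merlevède F., Peligrad M., Rio E., *Bernstein inequality and moderate deviations under strong mixing conditions*, in High Dimensional Probability V, IMS Collections **5** (2009), 273–292.

[18] Pinsker M.S., *Optimal filtering of square-integrable signals in Gaussian noise*, Probl. Inf. Transm. **16** (1980), 120–133.

[19] Rio E., *Asymptotic Theory of Weakly Dependent Random Processes*, Springer, Berlin, 2017.

[20] Stam A.J., *Some inequalities satisfied by the quantities of information of Fisher and Shannon*, Information and Control **2** (1959), 101–112.

[21] Tropp J.A., *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. **12** (2012), 389–434.

[22] Xiao Z., Linton O.B., Carroll R.J., Mammen E., *More efficient local polynomial estimation in nonparametric regression with autocorrelated errors*, J. Amer. Statist. Assoc. **98** (2003), 980–992.

[23] Yang Y., *Nonparametric regression with dependent errors*, Bernoulli **7** (2001), 633–655.

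[24] Zhai A., *A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate*, Probab. Theory Related Fields **170** (2018), 821–845.

[25] Zhang C.-H., *General empirical Bayes wavelet methods and exactly adaptive minimax estimation*, Ann. Statist. **33** (2005), 54–100.
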